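\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Hs}{\mathsf H}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Relearning Without a Price:}\\
Bayesian Provenance of Data-Driven Ambiguity Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
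\maketitle

\begin{abstract}
Data-driven robust optimization builds a new ambiguity set after every observation. A robust Bayesian chooses a set of priors once and afterwards only conditions. We show that standard versions of the first procedure are instances of the second. With finitely many outcomes, every smooth fixed-level confidence rule is generated by a single set of priors on the sampling law. The posterior predictive set lies inside the rebuilt set at every sample and equals it exactly at all large samples with interior frequencies. This covers $\phi$-divergence balls, likelihood-ratio regions, and Wilson intervals. For balls of any symmetric shape whose radius $r_N\to0$ satisfies $\sqrt N r_N\to c\in(0,\infty]$, a first-order representation exists if and only if $r_N$ is asymptotically nonincreasing and $Nr_N$ is asymptotically nondecreasing. The representation extends, payoff by payoff, to Wasserstein balls on compact metric spaces. As a consequence, the Price of Relearning can be made zero while keeping the usual large-sample confidence sets.
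\end{abstract}

\noindent\textbf{Keywords:} ambiguity provenance; robust Bayesian updating; distributionally robust optimization.

\section{Introduction}

A manager who recomputes a confidence region every week appears to change her standard of caution every week. The width of her region falls like $N^{-1/2}$ in the sample size. If she instead places a conjugate prior at each point of an old region and updates these priors, their predictions merge like $N^{-1}$. Her earlier self will therefore find her too cautious.

\citet{Yanc2026} calls these procedures \emph{fresh reconstruction} and \emph{Bayesian inheritance}, and calls the welfare loss from their disagreement the Price of Relearning. That paper asks when the two agree. On a finite parameter space with rich evidence, it proves that a nondegenerate set of posteriors cannot both be inherited and concentrate in log-ratio distance. This suggests that statistically calibrated ambiguity sets carry an intrinsic dynamic cost.

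The decision recursion of that paper, however, uses a set of posteriors only through its predictions for the next observation. We therefore pose the inverse problem. Given the ambiguity sets that a statistical rule outputs at all possible samples, is there one set of priors whose posterior predictions are those sets? The difficulty is that a prior which reaches the boundary of one set must respect all the others, at earlier, later, and counterfactual samples.

\paragraph{Predictive Provenance Principle.}
\emph{To first order, whether a shrinking ambiguity ball can be inherited depends on its radius schedule and not on its shape. Smooth fixed-level confidence regions can be inherited exactly in large samples.}

The results answer three questions. \emph{When is reconstruction exactly Bayesian?} Theorem~\ref{thm:exact} proves equality of the two sets for smooth fixed-level rules. \emph{Which rates of learning can be inherited?} Theorem~\ref{thm:rate} gives a necessary and sufficient condition, and Corollary~\ref{cor:wass} applies it to Wasserstein balls. \emph{What becomes of the price?} Corollary~\ref{cor:por} makes it zero for all rewards, and Proposition~\ref{prop:two} shows that the same confidence intervals can carry a price of zero or of order at least $\sqrt T$.

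\paragraph{Relation to the literature.}
The rules considered here are standard in data-driven optimization \citep{BenTal2013,Esfahani2018,Duchi2021}. The closest precedent for our results is \citet{DeRobertis1981}. They show that a density-ratio class of priors yields posterior expectations filling, asymptotically, a fixed number of posterior standard deviations. In our terms this is a first-order representation of one shape, the Fisher ellipsoid, at one rate. The imprecise Dirichlet model has rate $N^{-1}$ \citep{Walley1996}, and \citet{Walley2002} obtains frequentist validity from contamination classes. These works start from the priors, whereas we prescribe the sets. \citet{deCooman2015} give a general representation of exchangeable imprecise prediction by cones of polynomials; our question is whether the familiar statistical rules are exchangeable predictions at all. Matching priors make credible sets into confidence sets for a fixed experiment \citep{Duanmu2020}, and \citet{Gupta2019} builds ambiguity sets from a single posterior. \citet{LimPark2026} obtain dynamic consistency by changing the ex ante criterion, without requiring the interim sets to have a Bayesian origin. We know of no earlier exact representation of these confidence rules, or characterization of the inheritable radii.

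\section{Reconstruction Rules and Their Provenance}

\subsection{Sampling model and Bayesian update}

Observations take values in $\{1,\dots,d\}$, $d\ge2$, and are i.i.d.\ given a law $\theta$ in the simplex $\Delta$. Let $\Delta^\circ$ be its relative interior and $\Hs=\{w\in\R^d:\sum_iw_i=0\}$. Fix a nominal prior $\Dir(\alpha)$ with all $\alpha_i>0$, and put $\alpha_0=\sum_i\alpha_i$. A \emph{state} is $\alpha$ plus a vector of counts. We write
\[
z\in\alpha+\mathbb N_0^d,\qquad N=\sum_iz_i,\qquad x=z/N,
\]
and decorate $N$ and $x$ as we decorate $z$. Thus $x$ is the nominal predictive law. A sequence of states is \emph{interior with limit $x^*$} if $N\to\infty$ and $x\to x^*\in\Delta^\circ$.

A prior $\pi$ on $\Delta$ has posterior predictive law
\[
m_\pi(z)=\frac{\int\theta\,\theta^{z-\alpha}\,\pi(d\theta)}{\int\theta^{z-\alpha}\,\pi(d\theta)},
\qquad \theta^k:=\prod_i\theta_i^{k_i}.
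\]
For a set $\M$ of priors, the \emph{inherited set} $I_\M(z)$ is the closure of the set of all $m_\pi(z)$ with $\pi\in\M$ and positive denominator. A \emph{weight} is a continuous function $g:\Delta\to(0,\infty)$. The prior proportional to $g\cdot\Dir(\alpha)$ predicts $m_g(z)=\E_z[\theta g]/\E_z[g]$, where $\E_z$ is expectation under $\Dir(z)$.

\subsection{Reconstruction rules}

A \emph{rule} assigns a compact convex set $K(z)\subseteq\Delta$ to each state. Below, $\|\cdot\|$ is the Euclidean norm and $d_H$ is its Hausdorff distance.

\begin{definition}[Regular rule]
A rule is regular, with radius $0<r_N\to0$ and shape $C$, if:
\begin{enumerate}[label=(R\arabic*)]
\item for some $c_0,a>0$, every $K(z)$ contains $\{x+w:w\in\Hs,\ \|w\|\le c_0N^{-a}\}$;
\item $C(x)$ is the unit ball of a norm on $\Hs$, continuous in $x\in\Delta^\circ$, and along every interior sequence $d_H(K(z),x+r_NC(x))=o(r_N)$.
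\end{enumerate}
\end{definition}

For instance, $\Delta\cap(x+r_NB)$ is regular for every norm ball $B$ when $r_N\to0$ and $\inf_NNr_N>0$. This includes total-variation and $1$-Wasserstein balls.

\begin{definition}[Smooth fixed-level rule]
A regular rule with $r_N=N^{-1/2}$ is a smooth fixed-level rule if, eventually along every interior sequence,
\begin{equation}\label{eq:gauge}
K(z)=\{x+N^{-1/2}w:\ w\in\Hs,\ \gamma(N^{-1/2},x,w)\le1\}.
\end{equation}
Here $\gamma(\eps,x,w)$ is defined for $(\eps,x)$ in a neighborhood of $\{0\}\times\Delta^\circ$, is positively homogeneous of degree one in $w$, and is positive and jointly $C^2$ where $w\ne0$.
\end{definition}

By (R2), $\gamma(0,x,\cdot)$ is the norm with unit ball $C(x)$.

\begin{proposition}[Standard confidence rules]\label{prop:examples}
For $\kappa>0$, the following are smooth fixed-level rules.
\begin{enumerate}[label=(\roman*)]
\item The ball $\{q\in\Delta:\sum_ix_i\phi(q_i/x_i)\le\kappa/N\}$, where $\phi$ is closed and convex, $C^4$ near $1$, and $\phi(1)=\phi'(1)=0<\phi''(1)$.
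\item The likelihood-ratio region $\{q\in\Delta:2n\KL(\hat x\|q)\le\kappa\}$ and the score region $\{q\in\Delta:n\sum_i(\hat x_i-q_i)^2/q_i\le\kappa\}$. Here $n$ is the sample size, $\hat x$ is the empirical law, both regions are $\Delta$ at $n=0$, and $\alpha_0<\kappa/2$.
\end{enumerate}
\end{proposition}

The verification is in EC.5. The regions in (ii) do not depend on $\alpha$, so the condition on $\alpha_0$ costs nothing. For $d=2$ the score region is the Wilson interval.

\subsection{A minimal example}

In the Gaussian pricing model of \citet{Yanc2026}, the nominal posterior is $\mathcal N(m_t,v_t)$ and the fresh interval of means is $m_t\pm\kappa\sqrt{v_t}$. Conjugate priors chosen at date $s$ leave the smaller radius $\kappa v_t/\sqrt{v_s}$. Take instead the DeRobertis--Hartigan class, which multiplies the nominal prior by all measurable $g$ with
\[
1\le g\le k:=1+\kappa/\E(Z-\kappa)_+,\qquad Z\sim\mathcal N(0,1).
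\]
At every date,
\[
\max_g\E[(Z-\kappa)g(m_t+\sqrt{v_t}Z)]=k\E(Z-\kappa)_+-\E(\kappa-Z)_+=0.
\]
The inherited interval is therefore exactly $m_t\pm\kappa\sqrt{v_t}$ along every price path. This calculation uses the location and scale invariance of Gaussian posteriors. Multinomial posteriors have no such invariance, and prescribed shapes and rates need other priors.

\section{Exact Provenance of Confidence Rules}

For a regular rule, keep every weight that never contradicts it:
\[
\G_K=\{g:\ m_g(z)\in K(z)\text{ at every state }z\}.
\]
Let $I_K(z)$ be the inherited set of the corresponding priors. This set of priors depends on neither the data nor the horizon. By (R1), $1\in\G_K$. As $t$ runs over $[0,1]$, $m_{(1-t)g+tg'}(z)$ traces the segment from $m_g(z)$ to $m_{g'}(z)$. Hence $\G_K$ and $I_K(z)$ are convex, and
\begin{equation}\label{eq:incl}
x\in I_K(z)\subseteq K(z)\qquad\text{at every state.}
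\end{equation}

\begin{theorem}[Exact predictive provenance]\label{thm:exact}
Let $K$ be a smooth fixed-level rule. For every compact $U\subset\Delta^\circ$ there is $N_U$ such that
\[
\boxed{I_K(z)=K(z)\qquad\text{whenever }x\in U\text{ and }N\ge N_U.}
\]
In particular, under i.i.d.\ sampling from any law in $\Delta^\circ$, the inherited and rebuilt sets almost surely coincide from some date onward.
\end{theorem}

\noindent\emph{Proof idea.} Fix a state and a boundary point of its set. Add to the nominal prior a bump that has width $N^{-1/2}$ in the direction of that point and is much wider in the other directions. At all states, the bump moves the prediction almost along one line. Measured in standard errors, the displacement has a single nondegenerate peak as a function of the state. Brouwer's theorem tunes the bump so that the peak occurs exactly at the given state and reaches exactly the given point. EC.1 and EC.2 contain the complete proof.

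\medskip
There is no conflict with the impossibility result of \citet{Yanc2026}. Our posteriors keep the same weights forever, so they do not concentrate in log-ratio distance. Their predictions concentrate nonetheless. The parameter space is a continuum, and ever finer features of the priors determine the extreme predictions as data accumulate.

\section{When a Shrinking Radius Can Be Inherited}

\subsection{The two speed limits}

Many rules have corners, or raise their confidence level over time. Say that $\M$ \emph{reproduces $K$ to first order} if $d_H(I_\M(z),K(z))=o(r_N)$ along every interior sequence. The two sets then give the same worst-case values up to $o(r_N)$, uniformly over payoffs bounded by one.

\begin{theorem}[Characterization of inheritable radii]\label{thm:rate}
Let $K$ be regular, with any shape, and suppose $\sqrt N r_N\to c\in(0,\infty]$. The following are equivalent.
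\begin{enumerate}[label=(\roman*)]
\item Some set of priors on $\Delta$ reproduces $K$ to first order.
\item The radius satisfies
\begin{equation}\label{eq:speed}
\boxed{\limsup_{N\to\infty}\ \sup_{N'\ge N}\frac{r_{N'}}{r_N}\le1,
\qquad
\limsup_{N\to\infty}\ \sup_{N'\ge N}\frac{Nr_N}{N'r_{N'}}\le1.}
\end{equation}
\item The priors given by $\G_K$, which satisfy \eqref{eq:incl}, reproduce $K$ to first order.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof idea.} For $c<\infty$, (ii) is automatic and the bumps above give (iii). For $c=\infty$ we use a lens-shaped depression in the prior. Its slope limits its effect on larger samples, and its thickness limits its effect on smaller ones. Conversely, $N(m_\pi-x)$ is a martingale under every prior, which forces the second inequality. For the first, a bound on predictions at all nearby samples of one size bounds the posterior moment generating function. The posterior is then concentrated, and more data with the same frequencies cannot spread it out. EC.3 and EC.4 prove the two directions.

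\medskip
Condition \eqref{eq:speed} holds for $N^{-1/2}$, $\sqrt{\log\log N/N}$, $\sqrt{\log N/N}$, and $N^{-b}$ with $0<b<1/2$. It fails for the doubling schedule $r_N=\sqrt{k2^{-k}}$ on $2^k\le N<2^{k+1}$, because $Nr_N$ drops by a factor tending to $\sqrt2$ at each new epoch. No set of priors reproduces that rule, even to first order.

\subsection{Wasserstein balls on a general sample space}

Let $\mathcal X$ be an infinite compact metric space and $\alpha$ a finite measure of full support on it. Put $N=\alpha(\mathcal X)+n$ and $P_n=(\alpha+\sum_{i\le n}\delta_{X_i})/N$. We use priors that have a bounded positive density with respect to the Dirichlet process with base measure $\alpha$. At every sample, the posterior is the Dirichlet-process posterior reweighted by that density.

\begin{corollary}[Bayesian provenance of Wasserstein robustness]\label{cor:wass}
Let $0<r_N\to0$ satisfy \eqref{eq:speed} and $\sqrt Nr_N\to c\in(0,\infty]$. There is one set of priors whose predictive set $I_n$ lies in $\{Q:W_1(Q,P_n)\le r_N\}$ at every sample and has the following property. Under i.i.d.\ sampling from any law of full support, almost surely, for every Lipschitz $f$,
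\[
\inf_{Q\in I_n}\int f\,dQ=\inf_{W_1(Q,P_n)\le r_N}\int f\,dQ+o(r_N).
\]
\end{corollary}

\noindent\emph{Proof idea.} Apply Theorem~\ref{thm:rate} to partitions that isolate two points between which $f$ is nearly steepest. See EC.5.

\section{Removing the Price of Relearning}

Consider a finite-horizon problem with finitely many actions and finitely many unknown laws $\theta^1,\dots,\theta^k\in\Delta$. The history and the action determine which law generates the next outcome. Markov decision processes with unknown transition rows are an example. The nominal priors are independent Dirichlet laws, with states $z^1,\dots,z^k$.

We recall the welfare measure of \citet{Yanc2026}. A constructor $\Phi$ maps the nominal posterior at date $s$ to a set of beliefs, called vintage $s$. Updating these beliefs gives a set of one-step predictions at each later node. Vintage $s$ values a policy by backward recursion, taking the worst prediction in that set at each node. An equilibrium policy is optimal at every node for the current vintage, given later behavior. Its Price of Relearning is the optimal value of vintage $0$ minus the value that vintage $0$ assigns to the policy.

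\begin{corollary}[Repair that keeps the confidence sets]\label{cor:por}
For a regular rule $K$, let $\Phi(\mu)$ consist of the normalized measures $\prod_ig_i(\theta^i)\,\mu(d\theta)$ with all $g_i\in\G_K$.
\begin{enumerate}[label=(\roman*)]
\item Every vintage uses $I_K(z^i)$ whenever law $i$ is sampled. The Price of Relearning is zero for every horizon, reward system, and equilibrium.
\item Let $K$ be a smooth fixed-level rule, $U\subset\Delta^\circ$ compact, and $L>0$. There is $N_*$ such that, if every law starts with $x^i\in U$ and $N^i\ge\max\{N_*,T/L\}$, these sets equal $K(z^i)$ at every node of the $T$-period tree.
\end{enumerate}
\end{corollary}

\begin{proof}
Multiplication by a weight commutes with multiplication by a likelihood; this is the fixed-shape compatibility of \citet[Section 3]{Yanc2026}. All vintages therefore hold the same posteriors, and the product form gives the predictions $I_K(z^i)$. Backward induction shows that every equilibrium solves their common Bellman equation. In (ii), a coordinate of $x^i$ can fall by at most the factor $1+L$ within the tree. Theorem~\ref{thm:exact} applies on the resulting compact set.
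\end{proof}

\begin{proposition}[The same intervals at two prices]\label{prop:two}
Take one binary law, $\alpha=(1,1)$, and $K(z)=\{q\in\Delta:|q_1-x_1|\le\kappa/\sqrt N\}$. Start at $z=(T/2,T/2)$, with $T$ large and even, and run $T$ undiscounted periods. The constructor of Corollary~\ref{cor:por} and the conjugate constructor $\{\Dir(Nq):q\in K(z)\}$ both have fresh predictive set $K(z)$ at every node. The first has price zero. For uniformly bounded stage rewards, the second can have price at least
\[
(2\sqrt2-2-\log2+o(1))\,\kappa\sqrt T .
\]
\end{proposition}

\begin{proof}
Only the last claim remains. At each date offer either zero or a bet paying $\mathbf 1\{\text{next outcome is }1\}-x_1+\kappa/\sqrt N-T^{-2}$. The current vintage values the bet at $-T^{-2}$, so the unique equilibrium always declines. The conjugate vintage $0$ has radius $\kappa\sqrt T/N$. It values always accepting at $\sum_{N=T}^{2T-1}(\kappa/\sqrt N-\kappa\sqrt T/N-T^{-2})$, which has the stated asymptotics.
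\end{proof}

\section{Discussion and Conclusion}

Rebuilding a smooth confidence region is, in large samples, the same as conditioning a fixed set of priors. For the wider class of Theorem~\ref{thm:rate}, the only first-order obstructions are a radius that grows again and a radius that falls faster than $1/N$. The Price of Relearning found with conjugate families thus comes from the priors used to represent the regions, and can be avoided without giving up the regions.

The results have limits. Equality is proved away from the boundary of the simplex, with a threshold that is not explicit. For corners and growing confidence levels we prove only first-order agreement. We match one-step predictions, which are what the recursive criterion uses. The separate gap between that criterion and commitment to one worst-case prior \citep{Epstein2003} remains.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
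\bibitem[Ben-Tal et~al.(2013)]{BenTal2013} Ben-Tal A, den Hertog D, De Waegenaere A, Melenberg B, Rennen G (2013) Robust solutions of optimization problems affected by uncertain probabilities. \emph{Management Sci.} 59:341--357.
\bibitem[de Cooman et~al.(2015)]{deCooman2015} de Cooman G, De Bock J, Diniz MA (2015) Coherent predictive inference under exchangeability with imprecise probabilities. \emph{J. Artificial Intelligence Res.} 52:1--95.
\bibitem[DeRobertis and Hartigan(1981)]{DeRobertis1981} DeRobertis L, Hartigan JA (1981) Bayesian inference using intervals of measures. \emph{Ann. Statist.} 9:235--244.
\bibitem[Diaconis and Ylvisaker(1979)]{Diaconis1979} Diaconis P, Ylvisaker D (1979) Conjugate priors for exponential families. \emph{Ann. Statist.} 7:269--281.
\bibitem[Duanmu et~al.(2020)]{Duanmu2020} Duanmu H, Roy DM, Smith A (2020) Existence of matching priors on compact spaces. arXiv:2011.03655.
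\bibitem[Duchi et~al.(2021)]{Duchi2021} Duchi JC, Glynn PW, Namkoong H (2021) Statistics of robust optimization: A generalized empirical likelihood approach. \emph{Math. Oper. Res.} 46:946--969.
\bibitem[Epstein and Schneider(2003)]{Epstein2003} Epstein LG, Schneider M (2003) Recursive multiple-priors. \emph{J. Econom. Theory} 113:1--31.
\bibitem[Ferguson(1973)]{Ferguson1973} Ferguson TS (1973) A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1:209--230.
\bibitem[Gupta(2019)]{Gupta2019} Gupta V (2019) Near-optimal Bayesian ambiguity sets for distributionally robust optimization. \emph{Management Sci.} 65:4242--4260.
\bibitem[Lim and Park(2026)]{LimPark2026} Lim C, Park Y (2026) Dynamically consistent statistical decisions. arXiv:2607.10519.
\bibitem[Marchal and Arbel(2017)]{Marchal2017} Marchal O, Arbel J (2017) On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electron. Commun. Probab.} 22, no.~54.
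\bibitem[Mohajerin Esfahani and Kuhn(2018)]{Esfahani2018} Mohajerin Esfahani P, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Math. Programming} 171:115--166.
\bibitem[Rockafellar(1970)]{Rockafellar1970} Rockafellar RT (1970) \emph{Convex Analysis} (Princeton University Press).
\bibitem[Walley(1996)]{Walley1996} Walley P (1996) Inferences from multinomial data: Learning about a bag of marbles. \emph{J. Roy. Statist. Soc. B} 58:3--57.
\bibitem[Walley(2002)]{Walley2002} Walley P (2002) Reconciling frequentist properties with the likelihood principle. \emph{J. Statist. Plann. Inference} 105:35--65.
\bibitem[Yan\c{c}(2026)]{Yanc2026} Yan\c{c} H (2026) The price of relearning: Ambiguity provenance in dynamic decisions. arXiv:2608.16255.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
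\begin{center}{\Large\bfseries Electronic Companion}\end{center}

\section{Dirichlet Estimates and Localization}

Put $p=d-1$. Once $x^*\in\Delta^\circ$ is fixed, give $\Hs$ the Fisher inner product $\langle v,w\rangle=\sum_iv_iw_i/x_i^*$, with norm $|\cdot|$. For $u\in\Hs\setminus\{0\}$, split $Y=Y_\parallel+Y_\perp$ along and orthogonally to $u$, and set
\[
D_{u,\delta}Y=Y_\parallel+\delta Y_\perp,\qquad 0\le\delta\le1.
\]

We define $\E_z$ and $m_g(z)$ by the same formulas for all real $z\in(0,\infty)^d$ with $N\ge\alpha_0$. The Dirichlet density is
\begin{equation}\label{eq:density}
f_z(\theta)=\Big(\frac N{2\pi}\Big)^{p/2}\prod_i\frac{\sqrt{x_i}}{\theta_i}\,
\exp\Big\{-N\KL(x\|\theta)+\mathsf s(N)-\sum_i\mathsf s(Nx_i)\Big\}.
\end{equation}
Here $\mathsf s$ is the remainder in Stirling's formula for the log-gamma function. It is positive and decreasing, and $\mathsf s^{(k)}(t)=O(t^{-1-k})$ as $t\to\infty$. Along an interior sequence, \eqref{eq:density} shows that $\sqrt N(\theta-x)$ converges in law to a standard Gaussian vector of $(\Hs,\langle\cdot,\cdot\rangle)$. By Pinsker's inequality, for $\theta$ in a fixed compact subset of $\Delta^\circ$ and all $z$,
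\begin{equation}\label{eq:upper}
f_z(\theta)=O\big(N^{p/2}e^{-N\|\theta-x\|^2/2}\big).
\end{equation}
We also use
\begin{equation}\label{eq:tails}
\E_z\|\theta-x\|^2\le1/N,\qquad \Pp_z(\|\theta-x\|>t)\le2d\,e^{-2Nt^2/d}.
\end{equation}
The second bound holds because a $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ \citep{Marchal2017}.

Let $\Sigma(\theta)=\operatorname{diag}\theta-\theta\theta^\top$. If a Lipschitz weight $g$ is constant near the boundary of $\Delta$, integration by parts in log-ratio coordinates, as in \citet{Diaconis1979}, gives
\begin{equation}\label{eq:parts}
N(m_g(z)-x)=\E_z[g\,\Sigma(\theta)\nabla\log g]\,/\,\E_z[g].
\end{equation}
Note that $\Sigma(x^*)\nabla$ is the gradient for the Fisher inner product.

\begin{lemma}[Localization]\label{lem:local}
Let $K$ be regular. Let $g_j$ be uniformly bounded weights that equal $1$ outside balls $S_j$ shrinking to $x^*\in\Delta^\circ$. If $z'_j$ are states with $m_{g_j}(z'_j)\notin K(z'_j)$, then $(z'_j)$ is interior with limit $x^*$.
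\end{lemma}

\begin{proof}
Otherwise, along a subsequence, $N'_j$ is bounded or $x'_j$ stays away from $x^*$. Put $P_j=\Pp_{z'_j}(S_j)$. In both cases \eqref{eq:upper} gives $(N'_j)^aP_j=O(\operatorname{vol}S_j)\to0$. Since $m_g-x=\E_z[(\theta-x)(g-1)]/\E_z g$, we get
\[
\|m_{g_j}(z'_j)-x'_j\|=O\big(P_j/(1-P_j)\big)=o\big((N'_j)^{-a}\big).
\]
This contradicts (R1).
\end{proof}

\section{Proof of Exact Provenance}

\subsection{A Gaussian bump with a single peak}

For continuous $h\ge0$ on $\R$ vanishing at infinity, and $Z\sim\mathcal N(0,1)$, set
\[
w_h(s,y)=\frac{\E[Z\,h(y+e^{s/2}Z)]}{1+\E\,h(y+e^{s/2}Z)},\qquad(s,y)\in\R^2.
\]
This function is smooth. It vanishes at infinity, by uniform continuity of $h$ when $s\to-\infty$ and by the decay of $h$ otherwise. Uniform convergence of $h$ implies convergence of $w_h$ uniformly and in $C^2$ on compact sets.

Call $h$ \emph{peaked} if $|w_h|$ has a unique maximizer, at which $w_h$ is positive with negative definite Hessian. By the preceding remarks this property is open in the uniform norm, and the maximizer depends continuously on $h$.

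\begin{lemma}\label{lem:seed}
For each $\rho^*>0$ there are $0\le h\in C_c^\infty(\R)$ and a compact interval $J\subset(0,\infty)$ such that $Ah$ is peaked for all $A\in J$. Moreover, $A\mapsto\max w_{Ah}$ is continuous and strictly increasing on $J$, with $\rho^*$ interior to its range.
\end{lemma}

\begin{proof}
Start with $h_0(y)=e^{-y^2/2}$. Use the coordinates $a=-y/\sqrt{1+e^s}\in\R$ and $b=-\frac12\log(1+e^s)<0$. With $\sigma(t)=e^t/(1+e^t)$,
\[
w_{Ah_0}=a\,\sqrt{1-e^{2b}}\ \sigma(\log A+b-a^2/2).
\]
On $a>0$ its logarithm has negative definite Hessian. Indeed, $\log a$ and $\log(1-e^{2b})$ have negative second derivatives, and $\log\sigma$ is concave and increasing. So $w_{Ah_0}$ has a unique maximizer $(s_A,y_A)$, which is nondegenerate, with value $\rho(A)>0$. By oddness its unique minimizer is $(s_A,-y_A)$, with value $-\rho(A)$.

For any nonzero $h\ge0$, $w_{Ah}$ is strictly increasing in $A$ wherever it is positive, so its maximum is strictly increasing. The formula shows that $\rho(A)$ runs from $0$ to $\infty$. Choose $J$ with $\rho^*$ interior to $\rho(J)$.

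We now break the tie between the maximum and the minimum. Choose $L>\max_{A\in J}(|y_A|+e^{s_A/2}\rho(A))$. Take an odd nonzero $\psi\in C_c^\infty$ that vanishes on $[-L,L]$ and is nonnegative on $(0,\infty)$. The derivative of $w_{A(h_0+\eta\psi)}(s_A,y_A)$ at $\eta=0$ is
\[
\beta(A)=\frac{A\,\E[(Z-\rho(A))\,\psi(y_A+e^{s_A/2}Z)]}{1+A\,\E\,h_0(y_A+e^{s_A/2}Z)}.
\]
It is positive because the integrand is nonnegative and not identically zero. Substituting $-Z$ for $Z$ shows that the derivative at $(s_A,-y_A)$ is also $\beta(A)$. By the implicit function theorem, the two extrema persist and have values $\pm\rho(A)+\eta\beta(A)+O(\eta^2)$, uniformly on $J$.

Thus, for small $\eta>0$, $A(h_0+\eta\psi)$ is nonnegative and peaked for all $A\in J$, and $\rho^*$ is still interior to the range of maxima. By openness and compactness of $J$, a sufficiently distant smooth cutoff preserves these properties.
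\end{proof}

\subsection{Weights that move predictions along one line}

\begin{lemma}\label{lem:line}
Let $(z_j)$ be interior with limit $x^*$, and let $u^*\in\Hs\setminus\{0\}$. There are a closed ball $\Lambda$ of parameters $\lambda=(u,\zeta)\in\Hs\times(\R\times\Hs)$ centered at $(u^*,0)$, numbers $\delta_j\in(0,1]$ with $\delta_j\sqrt{N_j}\to\infty$, functions $\varphi_\lambda:\R\times\Hs\to\R$, and weights $g_{j,\lambda}$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\varphi_\lambda(\xi)$ and its first two derivatives in $\xi$ are jointly continuous, and $\varphi_\lambda$ vanishes at infinity uniformly in $\lambda$. At $\xi=\zeta$ it equals $1$ and has negative definite Hessian. Elsewhere $|\varphi_\lambda|<1$.
\item The weights depend continuously on $\lambda$. Uniformly in $\lambda$, they are bounded and equal $1$ outside balls shrinking to $x^*$.
\item Give real $z$ the coordinates
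\[
\xi=(s,Y)=\big(\log(N_j/N),\ \sqrt{N_j}\,D_{u,\delta_j}(x-x_j)\big),
\]
and put $W_{j,\lambda}(\xi)=\sqrt N\,(m_{g_{j,\lambda}}(z)-x)$. Then $W_{j,\lambda}-\varphi_\lambda u\to0$ uniformly over all $z$, and in $C^2$ on compact sets of $\xi$. Both limits are uniform in $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Apply Lemma~\ref{lem:seed} with $\rho^*=|u^*|$. For $u$ near $u^*$, choose $A$ continuously so that $\max w_{Ah}=|u|$. Write $\hat u=u/|u|$ and $\zeta=(s^\zeta,Y^\zeta)$. Replacing $h$ by $h((\cdot-y_0)/t)$ replaces $w_h(s,y)$ by $w_h(s-2\log t,(y-y_0)/t)$. Hence a translate and dilate $h_\lambda$ of $Ah$, continuous in $\lambda$, has its peak at $(s^\zeta,\langle Y^\zeta,\hat u\rangle)$.

Take a smooth, nonincreasing, compactly supported $\chi$ on $[0,\infty)$ with $\chi(0)=1$ and $\chi'(0)<0$. Define
\[
b_\lambda(Y)=h_\lambda(\langle Y,\hat u\rangle)\,\chi(|Y_\perp-Y^\zeta_\perp|^2).
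\]
These functions have a common compact support and uniformly bounded derivatives of each order. With $Z$ standard Gaussian in $\Hs$ and $D=D_{u,\delta}$, put
\[
W^\delta_\lambda(s,Y)=\frac{\E[Z\,b_\lambda(Y+e^{s/2}DZ)]}{1+\E\,b_\lambda(Y+e^{s/2}DZ)}.
\]
At $\delta=0$ the component $Z_\perp$ integrates to zero. So $W^0_\lambda=\varphi_\lambda u$, where
\[
\varphi_\lambda(s,Y)=|u|^{-1}w_{th_\lambda}(s,\langle Y,\hat u\rangle),\qquad t=\chi(|Y_\perp-Y^\zeta_\perp|^2).
\]
Where it is nonzero, $|w_{th_\lambda}|$ has positive derivative in $t$. Also $t$ has a unique, nondegenerate maximum in $Y_\perp$. Hence $|\varphi_\lambda|$ is maximal only at $\zeta$, where the Hessian is block diagonal and negative definite.

\emph{The limit $\delta\to0$.} By Cauchy--Schwarz, $|W^\delta_\lambda|^2\le p\operatorname{Var}b_\lambda(Y+e^{s/2}DZ)$. Uniformly in $\delta$ and $\lambda$, this variance is
\begin{equation}\label{eq:three}
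O(e^s),\qquad O(e^{-s/2})\ \text{ for }s\ge0,\qquad O(e^s/|Y|^2)\ \text{ for large }|Y|.
\end{equation}
The first bound uses the Lipschitz constant of $b_\lambda$. The other two bound the probability of its support, by the density of $Z_\parallel$ and by Chebyshev's inequality. Thus $W^\delta_\lambda$ vanishes at infinity uniformly, which completes (a). Dominated convergence gives $W^\delta_\lambda\to W^0_\lambda$ in $C^2$ on compact sets. By \eqref{eq:three} the convergence is also uniform on $\R\times\Hs$.

\emph{The limit $j\to\infty$ for fixed $\delta>0$.} Let $g(\theta)=1+b_\lambda(\sqrt{N_j}D(\theta-x_j))$, and use the coordinates in (c) with $\delta$ in place of $\delta_j$. Put $\eps=N_j^{-1/2}$ and $\theta=x_j+\eps\vartheta$. Then $x=x_j+\eps D^{-1}Y$, $N=e^{-s}\eps^{-2}$, and
\[
\sqrt N(m_g(z)-x)=\frac{\E_z[e^{-s/2}(\vartheta-D^{-1}Y)\,b_\lambda(D\vartheta)]}{1+\E_z\,b_\lambda(D\vartheta)}.
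\]
Both integrals run over a fixed compact set of $\vartheta$. The function $\eps^{-2}\KL(q+\eps v\|q+\eps\vartheta)$ extends smoothly in $(\eps,q,v,\vartheta)$ to $\eps=0$, with value $\frac12\sum_i(v_i-\vartheta_i)^2/q_i$. By \eqref{eq:density}, the density of $\vartheta$ and its first two $\xi$-derivatives therefore converge locally uniformly to those of $D^{-1}Y+e^{s/2}Z$. This proves $C^2$ convergence to $W^\delta_\lambda$ on compact sets, uniformly in $\lambda$.

Since $g\ge1$, \eqref{eq:tails} gives $N\|m_g-x\|^2\le\operatorname{Var}_zg$. For large $j$ this variance also obeys \eqref{eq:three}, with constants depending on $\delta$. The first and third bounds follow from \eqref{eq:tails}, and the second from \eqref{eq:upper}. So the convergence is uniform over all $z$.

\emph{Diagonal choice.} Choose increasing $j_k$ such that, for $j\ge j_k$ and $\delta=1/k$, we have $N_j\ge k^4$ and both the uniform error and the $C^2$ error on the ball of radius $k$ are at most $1/k$. Set $\delta_j=1/k$ for $j_k\le j<j_{k+1}$. The corresponding weights differ from $1$ only within distance $O(1/(\delta_j\sqrt{N_j}))$ of $x_j$. This gives (b) and (c).
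\end{proof}

\subsection{Placing the point of contact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose the conclusion fails. By \eqref{eq:incl} and convexity, there are an interior sequence $(z_j)$, with limit $x^*$, and relative boundary points $x_j+N_j^{-1/2}w_j$ of $K(z_j)$ outside $I_K(z_j)$. For large $j$, $\gamma(N_j^{-1/2},x_j,w_j)=1$. Along a subsequence $w_j\to u^*$, with $\gamma(0,x^*,u^*)=1$. Apply Lemma~\ref{lem:line} and put $\lambda^*=(u^*,0)$.

Choose a closed ball $O$ about $0\in\R\times\Hs$ on which $\varphi_{\lambda^*}>1/2$ and its Hessian is negative definite. Shrink $\Lambda$ so that the same holds for every $\lambda\in\Lambda$, with $\zeta$ interior to $O$. In the coordinates of the lemma, define
\[
\Gamma_{j,\lambda}(\xi)=\gamma\big(N^{-1/2},x,W_{j,\lambda}(\xi)\big).
\]
As functions of $\xi$, $N^{-1/2}\to0$ and $x\to x^*$ in $C^2(O)$, because $\delta_j\sqrt{N_j}\to\infty$. By homogeneity,
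\[
\Gamma_{j,\lambda}\longrightarrow\gamma(0,x^*,u)\,\varphi_\lambda\quad\text{in }C^2(O),\text{ uniformly in }\lambda.
\]
For large $j$, $\Gamma_{j,\lambda}$ is therefore strictly concave on $O$. Its unique maximizer $\xi_j(\lambda)$ on $O$ is continuous in $\lambda$ and tends to $\zeta$ uniformly. The continuous maps
\[
T_j(\lambda)=\big(W_{j,\lambda}(\xi_j(\lambda)),\ \xi_j(\lambda)\big)
\]
thus converge uniformly to the identity of $\Lambda$. For large $j$, the map $\lambda\mapsto\lambda-T_j(\lambda)+(w_j,0)$ sends $\Lambda$ into itself. Brouwer's theorem gives $\lambda_j$ with $T_j(\lambda_j)=(w_j,0)$, and necessarily $\lambda_j\to\lambda^*$.

Put $g_j=g_{j,\lambda_j}$. The coordinate $\xi=0$ is the state $z_j$, so
\begin{equation}\label{eq:contact}
m_{g_j}(z_j)=x_j+N_j^{-1/2}w_j,\qquad \max_O\Gamma_{j,\lambda_j}=\Gamma_{j,\lambda_j}(0)=1.
\end{equation}
By the choice of $w_j$, $g_j\notin\G_K$. Hence there are states $z'_j$ with $m_{g_j}(z'_j)\notin K(z'_j)$. By Lemma~\ref{lem:local} they form an interior sequence with limit $x^*$. So \eqref{eq:gauge} eventually applies, and their coordinates satisfy $\Gamma_{j,\lambda_j}(\xi'_j)>1$. By \eqref{eq:contact}, $\xi'_j\notin O$.

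On the other hand, $W_{j,\lambda_j}-\varphi_{\lambda^*}u^*\to0$ uniformly, and $\gamma(0,x^*,\cdot)$ is a norm. Therefore
\[
\limsup_j\Gamma_{j,\lambda_j}(\xi'_j)\le\sup_{\xi\notin O}|\varphi_{\lambda^*}(\xi)|<1,
\]
a contradiction. The almost-sure statement follows from the strong law of large numbers.
\end{proof}

\section{Sufficiency of the Speed Limits}

In Theorem~\ref{thm:rate}, (iii)$\Rightarrow$(i) is immediate.

\begin{proof}[Proof of Theorem~\ref{thm:rate}, (ii)$\Rightarrow$(iii)]
Fix an interior sequence $(z_j)$ with limit $x^*$, and write $r_j=r_{N_j}$. By \eqref{eq:incl}, (R2), and compactness of $C(x^*)$, it suffices to prove
\begin{equation}\label{eq:goal}
\dist\big(u,\ (I_K(z_j)-x_j)/r_j\big)\to0\qquad\text{for each nonzero }u\in\operatorname{int}C(x^*).
\end{equation}

We use the following test. Let $g_j$ be weights as in Lemma~\ref{lem:local}, and let $\mathcal E\subset\operatorname{int}C(x^*)$ be compact. Suppose that
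\begin{equation}\label{eq:test}
\dist\big((m_{g_j}(z)-x)/r_N,\ \mathcal E\big)\to0
\end{equation}
for every interior sequence $z=z(j)$ with limit $x^*$. Then $g_j\in\G_K$ for large $j$. Indeed, violating states would form such a sequence by Lemma~\ref{lem:local}. Along it, (R2) and convexity imply that $(K(z)-x)/r_N$ eventually contains a fixed neighborhood of $\mathcal E$.

If $c<\infty$, use Lemma~\ref{lem:line} with $u^*=cu$ and $\lambda=(u^*,0)$. It gives \eqref{eq:test} for the segment $\mathcal E=[-u,u]$, and also $(m_{g_j}(z_j)-x_j)/r_j\to u$. This proves \eqref{eq:goal}.

Now let $c=\infty$. Put $\rho=|u|$ and $D=D_{u,\delta}$, with $\delta\in(0,1]$ so small that
\[
\mathcal E:=\{Dv:|v|\le\rho\}\subset\operatorname{int}C(x^*).
\]
Fix $\eta\in(0,1)$. Define a coordinate $\vartheta\in\Hs$ and weights by
\[
\theta=x_j+r_j(\vartheta-\eta u),\qquad V(\vartheta)=\tfrac12(\rho^2-|D\vartheta|^2)_+,\qquad g_j=\exp\{-N_jr_j^2V(\vartheta)\}.
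\]
These weights satisfy the hypotheses of Lemma~\ref{lem:local}. To verify \eqref{eq:test}, we may pass to a subsequence lying in one of three cases.

\emph{Case 1: $N>N_j$.} The Fisher gradient of $-V$ is $D^2\vartheta\in\mathcal E$ where $V>0$, and is zero almost everywhere else. By \eqref{eq:parts}, $N(m_{g_j}-x)/(N_jr_j)$ is within $o(1)$ of $\mathcal E$. The second inequality in \eqref{eq:speed} gives $N_jr_j/(Nr_N)\le1+o(1)$. Since $\mathcal E$ is convex and contains $0$, \eqref{eq:test} follows.

\emph{Case 2: $N\le N_j$ and $\Pp_z(V=0)$ is bounded away from zero.} Since $g_j\le1$, \eqref{eq:tails} gives
\[
\|m_{g_j}-x\|\le\E_z\|\theta-x\|/\Pp_z(V=0)=O(N^{-1/2})=o(r_N).
\]

\emph{Case 3: $N\le N_j$ and $\Pp_z(V>0)\to1$.} The set $\{V>0\}$ has diameter $O(r_j)$ in $\theta$. The Gaussian limit of $\sqrt N(\theta-x)$ therefore forces $L:=Nr_j^2\to\infty$. Let $y$ be the $\vartheta$-coordinate of $x$. By \eqref{eq:tails}, $\vartheta-y\to0$ in $\Pp_z$-probability. So $y$ is bounded, and we may assume $y\to y^*$.

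By \eqref{eq:density}, the measure $g_j\,d\Pp_z$ has density
\[
\exp\big\{-L\big[\tfrac12|\vartheta-y^*|^2+(N_j/N)V(\vartheta)+o(1)\big]\big\}
\]
in $\vartheta$, uniformly on bounded sets. Let $\Psi(\vartheta)=\frac12|\vartheta-y^*|^2+V(\vartheta)$. Up to $o(1)$, the bracket is at least $\Psi$, with equality where $V=0$.

On each chord of the ellipsoid $\{V>0\}$ parallel to $u$, $\Psi$ is affine. Its minimum is thus attained at a point of $\{V=0\}$, a set that is the closure of its interior. Hence $\E_zg_j\ge\exp\{-L(\min\Psi+o(1))\}$. It follows that bounded sets at positive distance from $\arg\min\Psi$ have vanishing posterior mass. By \eqref{eq:tails} and $g_j\le1$, the complement of a large ball contributes vanishing mass and first moment. The posterior mean of $\vartheta$ therefore approaches the convex hull of $\arg\min\Psi$.

The function $\Psi$ is the maximum of two smooth functions. At any minimizer, the first-order condition reads $\vartheta-y^*=tD^2\vartheta$ for some $t\in[0,1]$, with $t=0$ if $|D\vartheta|>\rho$. Thus $\vartheta-y^*\in\mathcal E$, and $(m_{g_j}-x)/r_j$ is within $o(1)$ of $\mathcal E$. The first inequality in \eqref{eq:speed} gives $r_j/r_N\le1+o(1)$, which proves \eqref{eq:test}.

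\emph{Attainment.} We have shown that $g_j\in\G_K$ for large $j$. The sequence $z=z_j$ falls under Case 3, with $y^*=\eta u$. There
\[
\Psi(\vartheta)\ge\tfrac12|\vartheta-\eta u|^2+\tfrac12(\rho^2-|\vartheta|^2)_+\ge\tfrac12(1-\eta)^2\rho^2=\Psi(u).
\]
The second inequality follows from Cauchy--Schwarz when $|\vartheta|\le\rho$ and from the triangle inequality otherwise. It is strict unless $\vartheta=u$. Hence $(m_{g_j}(z_j)-x_j)/r_j\to(1-\eta)u$. Letting $\eta\downarrow0$ proves \eqref{eq:goal}.
\end{proof}

\section{Necessity of the Speed Limits}

\begin{proof}[Proof of Theorem~\ref{thm:rate}, (i)$\Rightarrow$(ii)]
If $c<\infty$, \eqref{eq:speed} holds automatically, so let $c=\infty$. Let $\M$ reproduce $K$ to first order. Fix $x^*\in\Delta^\circ$ and put $R=\max\{|w|:w\in C(x^*)\}>0$. As $N\to\infty$ and $x\to x^*$,
\begin{equation}\label{eq:R}
\sup_{\pi\in\M}|m_\pi(z)-x|=(R+o(1))\,r_N.
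\end{equation}
Only priors that charge $\Delta^\circ$ enter here, and their predictions are defined and positive at all states.

\emph{Step 1: $Nr_N$ cannot fall.} Suppose that $N'r_{N'}\le(1-\eta)Nr_N$ for a fixed $\eta>0$ and a sequence of pairs $N<N'$ with $N\to\infty$. Replacing $N$ by a maximizer of $tr_t$ between $N$ and $N'$, we may assume $tr_t\le Nr_N$ on that range. Choose states $z$ of total $N$ with $x\to x^*$, and priors $\pi\in\M$ with $|m_\pi(z)-x|\ge(R-o(1))r_N$.

Continue from $z$ by sampling from the predictive laws of $\pi$. Denote the state of total $t$ by $z_t=tx_t$. The posterior mean $m_\pi(z_t)$ is a martingale, and it is also the conditional mean of $z_{t+1}-z_t$. Therefore
\[
M_t=t\,m_\pi(z_t)-z_t
\]
is a martingale. Let $\tau$ be the first $t$ with $|x_t-x|>\sqrt{r_N}$, capped at $N'$. By \eqref{eq:R}, $|M_t|\le(R+o(1))tr_t=O(Nr_N)$ uniformly for $t\le\tau$.

The increment $x_{t+1}-x_t$ has size $O(1/t)$ and conditional mean $M_t/(t(t+1))$. Up to time $\tau$, the accumulated drift is thus $O(r_N)$ and the martingale part has variance $O(1/N)$. Chebyshev's inequality gives $\Pp(\tau<N')=O(r_N+1/(Nr_N))\to0$. By optional stopping,
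\[
(R-o(1))Nr_N\le|M_N|=|\E M_\tau|\le(R+o(1))N'r_{N'}+o(Nr_N),
\]
a contradiction.

\emph{Step 2: setup for the other inequality.} Suppose that $r_{N'}\ge(1+\eta)r_N$ for a fixed $\eta>0$ and pairs $N<N'$ with $N\to\infty$. Choose states $z'$ of total $N'$ with $x'\to x^*$, and priors $\pi\in\M$ with
\begin{equation}\label{eq:far}
|m_\pi(z')-x'|\ge(R-o(1))\,r_{N'}.
\end{equation}
Write $r=r_N$. Define the integers $n=N-\alpha_0+1$ and $n'=N'-\alpha_0\ge n$, and put $\hat x=(z'-\alpha)/n'$ and $L=nr^2\to\infty$. Let $\nu_t$ be the probability measure proportional to $\theta^{t\hat x}\pi(d\theta)$. It lives on $\Delta^\circ$, and $\nu_{n'}$ is the posterior at $z'$.

Define $\ell:\Delta^\circ\to\Hs$ by $\langle b,\ell(\theta)\rangle=\sum_ib_i\log(\theta_i/\hat x_i)$ for all $b\in\Hs$. Then $\ell(\hat x+v)=v+o(|v|)$ as $v\to0$ and $\hat x\to x^*$. Put
\[
F(b)=\frac1L\log\int e^{nr\langle b,\ell\rangle}\,d\nu_n,\qquad b\in\Hs.
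\]
This function is convex, vanishes at $0$, and is eventually finite on each bounded set.

\emph{Step 3: predictions control $F$.} Call $b$ a grid point if $n\hat x+nrb$ is an integer vector. The grid has mesh $O(1/(nr))\to0$. Let grid points $b,b'$ in a bounded set correspond to $k+e_i$ and $k+e_l$, where $e_i,e_l$ are coordinate vectors. The state $\alpha+k$ has total $N$. With $m=m_\pi(\alpha+k)$ we have $\int\theta^{k+e_i}d\pi/\int\theta^{k+e_l}d\pi=m_i/m_l$, and so
\begin{equation}\label{eq:grid}
F(b)-F(b')=\langle b-b',\ \ell(m)/r\rangle.
\end{equation}
The nominal prediction at $\alpha+k$ is $\hat x+rb+O(1/N)$. By \eqref{eq:R},
\begin{equation}\label{eq:slope}
|\ell(m)/r-b|\le R+o(1),
\end{equation}
uniformly for bounded $b$.

Thus $F$ has bounded oscillation on the grid in each ball. Convexity extends this bound off the grid on smaller balls, and $F(0)=0$ makes the functions $F$ locally uniformly bounded. A subsequence converges locally uniformly to a convex function $F_\infty$. If $F_\infty$ is differentiable at $b$, subgradients of $F$ at points tending to $b$ converge to $\nabla F_\infty(b)$ \citep[Theorems 10.9 and 24.5]{Rockafellar1970}. Using \eqref{eq:grid} for all $i,l$, the vectors $\ell(m)/r$ at grid points tending to $b$ converge to this gradient.

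By \eqref{eq:slope}, $|\nabla F_\infty(b)-b|\le R$ almost everywhere. Hence
\[
F_\infty(b)\le\tfrac12|b|^2+R|b|.
\]
For a unit vector $v$ and fixed $t>0$, once $Lt\ge1$,
\[
\int\big(\langle v,\ell\rangle/r-R-t\big)_+d\nu_n\le e^{L[F(tv)-t(R+t)]}\le e^{-L(t^2/2-o(1))}\to0.
\]
A finite net of unit vectors then gives
\begin{equation}\label{eq:conc}
\int\big(|\ell|/r-R'\big)_+\,d\nu_n\to0\qquad\text{for every }R'>R.
\end{equation}

\emph{Step 4: concentration persists.} Let
\[
\omega(\theta)=\max\{|q-\hat x|:\ q\in\Delta,\ \KL(\hat x\|q)\le\KL(\hat x\|\theta)\}.
\]
This is a bounded nondecreasing function of $\KL(\hat x\|\theta)$. The density $d\nu_{n'}/d\nu_n$ is proportional to $e^{-(n'-n)\KL(\hat x\|\theta)}$, a nonincreasing function of the same quantity. The two are negatively correlated, so
\[
|m_\pi(z')-\hat x|\le\int\omega\,d\nu_{n'}\le\int\omega\,d\nu_n.
\]
Given $t>0$, Taylor's theorem and Pinsker's inequality provide $\eps>0$ such that, eventually, $\omega\le(1+t)|\ell|$ wherever $|\ell|\le\eps$. By \eqref{eq:conc}, $\int|\ell|\,d\nu_n\le(R+o(1))r$ and $\nu_n(|\ell|>\eps)=o(r)$. Since $t$ is arbitrary and $|x'-\hat x|=O(1/N)=o(r)$, we obtain $|m_\pi(z')-x'|\le(R+o(1))r_N$. This contradicts \eqref{eq:far}.
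\end{proof}

\section{Standard Rules and Wasserstein Balls}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
All the sets are compact and convex. Put $\eps=N^{-1/2}$ and $q=x+\eps w$. In (i) the constraint reads $F(\eps,x,w)\le\kappa$, where
\[
F=\sum_i\frac{w_i^2}{x_i}\int_0^1(1-t)\,\phi''(1+t\eps w_i/x_i)\,dt
\]
is $C^2$ near $\eps=0$. In (ii), substitute $n=\eps^{-2}(1-\eps^2\alpha_0)$ and $\hat x=(x-\eps^2\alpha)/(1-\eps^2\alpha_0)$. Since $(q-\hat x)/\eps$ is smooth and equals $w$ at $\eps=0$, Taylor's formula again gives a $C^2$ constraint $F\le\kappa$. In every case $F(0,x,w)$ is a positive multiple of $\sum_iw_i^2/x_i$. The implicit function theorem along rays, together with convexity, gives \eqref{eq:gauge} and (R2).

For (R1), note that $x_i\ge\alpha_i/N$. In (i), if $\|q-x\|\le c_0/N$ with $c_0$ small, the divergence is $O(c_0^2/N)$. In (ii), $\|q-x\|\le c_0N^{-2}$ implies $q_i\ge(1-\eta/N)x_i\ge(1-\eta/N)n\hat x_i/N$, where $\eta=c_0/\min_i\alpha_i$ is small. Then
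\[
n\KL(\hat x\|q)\le n\Big(\sum_i\frac{\hat x_i^2}{q_i}-1\Big)\le\frac N{1-\eta/N}-n=\alpha_0+O(\eta)<\kappa/2.
\]
The second expression is the score statistic, so $q$ lies in both regions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wass}]
Take distinct points $a,b$ from a countable dense subset of $\mathcal X$. Let $A_1,A_2$ be the open balls of rational radius $\eps<\dist(a,b)/2$ around them, and let $A_3$ be the remainder. Keep those $\eps$ for which $A_3$ has nonempty interior; all small $\eps$ qualify. On the zero-sum subspace of $\R^3$ define the norm
\[
\|w\|_A=\sup\Big\{\sum_iw_i\int f\,d\nu_i:\ \Lip f\le1,\ \nu_i\text{ a probability measure on }A_i\Big\}.
\]
Apply Theorem~\ref{thm:rate} to the cell counts, with nominal parameters $\alpha(A_i)$ and the rule $K(z)=\{q\in\Delta:\|q-x\|_A\le r_N\}$. For each $g\in\G_K$, reweight the Dirichlet process by $g(P(A_1),P(A_2),P(A_3))$. Our set of priors is the union of these families over all triples $(a,b,\eps)$.

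The nominal posterior is a Dirichlet process with base measure $NP_n$ \citep{Ferguson1973}. Under it the cell masses are independent of the conditional laws within cells, whose means are $P_n(\cdot\mid A_i)$. The reweighted prior therefore predicts
\[
Q=P_n+\sum_i(m_g(z)-x)_i\,P_n(\cdot\mid A_i).
\]
Kantorovich duality gives $W_1(Q,P_n)\le\|m_g(z)-x\|_A\le r_N$ at every sample. It also shows that both infima in the corollary are at least $\int f\,dP_n-r_N\Lip f$.

Almost surely, the cell counts form an interior sequence for each of the countably many partitions. Since $\|e_1-e_2\|_A\le\dist(a,b)+2\eps$, Theorem~\ref{thm:rate} gives
\[
\limsup_n\frac1{r_N}\Big(\inf_{Q\in I_n}\int f\,dQ-\int f\,dP_n\Big)\le\frac{f(a)-f(b)+2\eps\Lip f}{\dist(a,b)+2\eps}.
\]
The infimum of the right side over all triples is $-\Lip f$. Both infima in the corollary therefore equal $\int f\,dP_n-r_N\Lip f+o(r_N)$.
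\end{proof}

\end{document}
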